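\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\Er}{{\cal E}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{How Close Can a Markov Chain Asset Come to the Black--Scholes Selling Value?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the optimal selling value of a geometric Brownian motion with volatility $\sigma$ can be approximated by Markov chain assets that converge weakly to it. The chains have jump rates at most $\la$ and any finite number of states. The error per unit of price is maximized over prices and then measured in $L^p$ of the stationary distribution. For $p\ge2$, the smallest error is asymptotic to $2^{-1/p}\sigma\la^{-1/2}$, and the symmetric two-state model attains it. For $1\le p<2$, the best exponent of $1/\la$ that one sequence of chains can achieve at every admissible discount rate is $2/(p+2)$. Three states attain this exponent and two do not. If $1\le p<2$ and the chains are tuned to one discount rate, then an error $O(\delta)$ is attainable exactly when $\la\delta^p\to\infty$.
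\end{abstract}

\section{Introduction}

A Markov chain asset is a stock whose return rate is a function of a finite-state Markov chain. Its price is piecewise smooth and its dynamic programming equations are of first order. When the chain jumps quickly, the price can be close in law to a geometric Brownian motion (GBM). It need not be equally close for a seller, who observes the current return rate and can wait for an uptick to end.

The selling problem for such an asset was solved by Dalang and Hongler \cite{DH} for two states with equal jump rates. Zhang \cite{Z} obtained threshold rules for two states with unequal jump rates. Both papers let a common jump rate $\la$ tend to infinity and recover the GBM solution; see \cite[Remark 12]{DH} and \cite[Example 1]{Z}. Zhang also proposed studying larger chains with several scales.

Rates of convergence are known for particular schemes in related problems. Lamberton \cite{L} bounded the error of binomial approximations to the American put. Dupuis and Wang \cite{DW} showed that restricting exercise to a time grid of mesh $h$ costs an amount of order $h$, with a coefficient given by an overshoot variance. Barrera, Lukkarinen and Pakkanen \cite{BLP} bounded the error between telegraph processes and Brownian motion for weighted Lipschitz path functionals. In another direction, Ekstr\"om and Hobson \cite{EH} constructed price processes that reproduce given perpetual option prices at one interest rate. We know of no earlier lower bound that covers all Markov chain assets.

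In this paper, we determine how far the approximation in \cite[Example 1]{Z} can be improved by changing the chain. We allow any finite number of states and any return rates. We require that the jump rates be at most $\la$ and that the stationary asset converge weakly to the GBM. The error $\Er_p$ is the $L^p$ norm, over the stationary initial state, of the largest error in value per unit of price. There are three answers.
\begin{itemize}
\item For $2\le p\le\infty$, nothing can be gained. Every sequence has $\Er_p\ge(2^{-1/p}\sigma-o(1))\la^{-1/2}$, and the model of \cite{DH,Z} gives equality.
\item For $1\le p<2$, suppose that the same sequence must serve every admissible discount rate, with constants that may depend on that rate. Then the best exponent is $2/(p+2)$, which is $2/3$ for the mean error. A three-state chain attains it, and no number of states gives a larger one.
\item For $1\le p<2$ and one given discount rate, the error can be made smaller than $\omega\la^{-1/p}$ for any $\omega\to\infty$. It cannot be $O(\la^{-1/p})$.
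\end{itemize}

The main difficulty is the second lower bound, because no mixing assumption is available. We compare two discount rates to exclude large upward moves, and then use a third moment to exclude large downward moves. The use of low-order conditional moments to detect Brownian behavior is in the spirit of Weso{\l}owski \cite{W}. The third result comes from a short random cycle of price moves that leaves the GBM value function exactly unchanged. One stage of this cycle uses the smooth fit in the uptick state noted in \cite[Remark 1]{Z}.

We set up the problem in \S2 and prove the lower bounds in \S3. In \S4, three examples show that the bounds are sharp. Open questions are listed in \S5. Four technical lemmas are deferred to an appendix.

\section{Problem Formulation}

Let $\al_t$ be an irreducible finite-state Markov chain with generator $Q=(q_{ij})$, jump rates $q_i=-q_{ii}$, and stationary distribution $\nu$. Given real return rates $f(i)=f_i$, put
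\[
X_t=\int_0^tf(\al_u)\,du,\qquad S_t=xe^{X_t}.
\]
For a transaction cost $K>0$ and a discount rate $\rho>0$, the selling value is
\[
V(x,i)=\sup_\tau E_i\left[e^{-\rho\tau}(S_\tau-K)I_{\{\tau<\infty\}}\right],
\]
where $\tau$ ranges over the stopping times of $\al$. In all our examples the $f_i$ are distinct, so the chain can be read from the price. We write $P$ and $E$ without a subscript when $\al_0$ has law $\nu$.

Fix $\mu\in\mathbb R$ and $\sigma>0$, and let $X^0_t=\mu t+\sigma W_t$, where $W$ is a standard Brownian motion. Call $\rho$ {\it admissible} if $\rho>\max\{0,\mu+\sigma^2/2\}$. In that case let $\beta>1$ be the positive root of
\[
\mu\beta+\sigma^2\beta^2/2=\rho.
\]
The selling value for the GBM $xe^{X^0_t}$ is (\cite[Example 10.2.2]{O})
\[
U_\beta(x)=\sup_{z\ge x}\,(z-K)(x/z)^\beta .
\]
It is a multiple of $x^\beta$ below $K\beta/(\beta-1)$, and it equals $x-K$ above this level. It is $1$-Lipschitz in $x$. In the norm $\|h\|=\sup_{x>0}|h(x)|/x$, it is also locally Lipschitz in $\beta>1$, because
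\[
\|U_\beta-U_{\beta'}\|\le\sup_{0<u\le1}|u^{\beta-1}-u^{\beta'-1}|.
\]

Define the errors
\[
d(i)=d_i=\|V(\cdot,i)-U_\beta\|,\qquad
\Er_p(\rho)=\Big(\sum_i\nu_id_i^p\Big)^{1/p},\qquad
\Er_\infty(\rho)=\max_id_i.
\]
By homogeneity, they do not depend on $K$.

We consider a sequence of assets and numbers $\la\to\infty$, and we suppress the index. Limits are taken along this sequence, and the state space may vary along it. Our conditions are:
\begin{itemize}
\item[ ]{\bf (A1)} $q_i\le\la$ for all $i$;
\item[ ]{\bf (A2)} under $P$, $X$ converges weakly to $X^0$ in $C[0,\infty)$.
\end{itemize}
We write $A\lesssim B$ if $A\le CB$ eventually, with $C$ independent of the index.

Suppose all $d_i$ are finite, as we may when proving lower bounds. Then $V(\cdot,i)$ is nonnegative, nondecreasing and convex. We use the dynamic programming principle in its usual form \cite{PS}: the process $e^{-\rho t}V(S_t,\al_t)$ is a supermartingale, and it is a martingale when stopped at the {\it contact time} $\inf\{t:V(S_t,\al_t)=S_t-K\}$. This process is bounded on bounded time intervals.

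Let $w(i)=w_i=\sup_\tau E_i[e^{X_\tau-\rho\tau}I_{\{\tau<\infty\}}]$. Then
\begin{equation}\label{w}
xw_i-K\le V(x,i)\le xw_i,\qquad 1\le w_i\le1+d_i,
\end{equation}
and $V(\cdot,i)$ is $w_i$-Lipschitz. Put $H(i)=H_i=\log w_i\in[0,d_i]$ and $\Delta_{ij}=H_j-H_i$. Letting $x\to\infty$ shows that $e^{X_t-\rho t}w(\al_t)$ is a supermartingale. Therefore
\begin{equation}\label{exc}
f_i+\sum_jq_{ij}(e^{\Delta_{ij}}-1)\le\rho .
\end{equation}
Finally, $|\Delta_{ij}|^p\le H_i^p+H_j^p$. Stationarity and (A1) thus give, for $p<\infty$,
\begin{equation}\label{budget}
\sum_{i\ne j}\nu_iq_{ij}|\Delta_{ij}|^p\le2\sum_i\nu_iq_iH_i^p\le2\la\,\Er_p(\rho)^p .
\end{equation}

\section{Lower Bounds}

\subsection*{Case I: One discount rate}

The price has no martingale part, so its limiting variance has to come from the jumps of the chain. Lemma~\ref{var} in the Appendix makes this precise. If (A2) holds and $\Er_1(\rho)\to0$, then
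\begin{equation}\label{small}
\liminf\sum_{i\ne j}\nu_iq_{ij}\Delta_{ij}^2I_{\{|\Delta_{ij}|\le\gamma\}}\ge\sigma^2\quad\mbox{for every }\gamma>0.
\end{equation}

\begin{thm}\label{one}
Assume {\rm(A1)} and {\rm(A2)}, and let $\rho$ be admissible.

{\rm(a)} If $2\le p\le\infty$, then $\liminf\la^{1/2}\Er_p(\rho)\ge2^{-1/p}\sigma$.

{\rm(b)} If $1\le p<2$, then $\la^{1/p}\Er_p(\rho)\to\infty$.
\end{thm}

\pf It suffices to consider subsequences on which $\Er_p\to0$, so (\ref{small}) applies. The weights $\nu_iq_{ij}$, $i\ne j$, have total mass at most $\la$. For $2\le p<\infty$, H\"older's inequality and (\ref{budget}) bound the sum in (\ref{small}) by $2^{2/p}\la\Er_p^2$. For $p=\infty$, the bound $\la\Er_\infty^2$ is immediate. This proves (a).

For $p<2$, the sum is at most $2\gamma^{2-p}\la\Er_p^p$. Since $\gamma$ is arbitrary, (b) follows. \qed

\begin{rem}\label{speed}
{\rm One can limit the return rates instead of the jump rates. If (A2) holds and $|f_i|\le M$, then
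\[
\liminf M\,\Er_p(\rho)\ge2^{-1/p}\sigma^2\quad\mbox{for all }1\le p\le\infty .
\]
Indeed, (A2) and $|X_1|\le M$ force $M\to\infty$ and $\sum\nu_if_i=EX_1=o(M)$. Hence $\sum\nu_if_i^+\le(1/2+o(1))M$, and we may assume $\Er_p\to0$. Conditioning on the first jump shows that (\ref{exc}) is an equality when $w_i>1$. Using $\nu Q=0$ and H\"older's inequality, we get
\[
\sum_{i\ne j}\nu_iq_{ij}(e^{\Delta_{ij}}-1-\Delta_{ij})=\sum_i\nu_i(w_i-1)(f_i-\rho)\le(1/2+o(1))^{1-1/p}M\Er_p .
\]
By (\ref{small}), the left side has lower limit at least $\sigma^2/2$.}
\end{rem}

\subsection*{Case II: All discount rates}

The discount rate belongs to the investor, so it is natural to ask one model of the stock to serve every rate. For $p<2$, this leads to a stronger bound. Condition (A2) is not needed here.

\begin{thm}\label{all}
Assume {\rm(A1)}, and let $1\le p\le2$ and $\theta>0$. Suppose that $\Er_p(\rho)=O(\la^{-\theta})$ for each sufficiently large $\rho$, with a constant that may depend on $\rho$. Then
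\[
\theta\le\frac2{p+2}.
\]
\end{thm}

\pf Put $\delta=\la^{-\theta}$. We show that $X$ must move by about $\sqrt\delta$ in a time only slightly longer than $\delta$. We then compare this with (\ref{budget}).

Fix $\e\in(0,1/20)$ and set
\[
\Lambda=\delta^{-\e},\qquad\eta=\Lambda^2\delta .
\]
We index discount rates by $\beta$. The quantities $\rho,d,w$ always correspond to the $\beta$ in use. Choose $b\ge1+1/\e$ so large that the hypothesis covers all $\beta\ge b$. Only the five values $\beta=b,2b,3b,4b,4b/\e$ will occur. Constants may depend on $\e$, but not on the parameters $s,y,B$ below.

For each $\beta$, take $K=1-1/\beta$ and put
\[
g_\beta(y)=\beta e^y-\beta+1,\qquad u_\beta(y)=\beta U_\beta(e^y),\qquad v_\beta(y,i)=\beta V(e^y,i).
\]
Thus $u_\beta(y)=e^{\beta y}$ for $y\le0$, $u_\beta(y)=g_\beta(y)$ for $y\ge0$, and
\[
|v_\beta(y,i)-u_\beta(y)|\le\beta d_ie^y .
\]

\medskip\noindent{\it Step 1: Localization.}
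Define $L>0$ by $e^{4bL}=\Lambda$, and let $\zeta=\inf\{t:X_t=L\}$. We claim that
\begin{equation}\label{zeta}
P(\zeta\le1)\lesssim\delta,\qquad E[w(\al_\zeta);\,\zeta\le1]\lesssim\Lambda\delta .
\end{equation}
For the first bound, take $\beta=4b/\e$, start from $y=-L$, and sell at $\zeta$. This gives $e^{-\rho}P(\zeta\le1)\le Ev_\beta(-L,\al_0)\lesssim\delta$, since $e^{-\beta L}=\delta$.

For the second bound, temporarily replace $K$ by $\Lambda$, which changes neither $d$ nor $w$. Then $U_\beta(1)\le\Lambda^{1-\beta}\le\delta$, so $EV(1,\al_0)\lesssim\delta$. Also $V(e^L,j)\ge(w_j-\Lambda)^+$ by (\ref{w}). The supermartingale property gives $E[(w(\al_\zeta)-\Lambda)^+;\zeta\le1]\lesssim\delta$. Together with the first bound, this proves (\ref{zeta}).

From now on, let $\beta\in\{b,2b,3b,4b\}$, $s\in[\eta,2\sqrt\eta\,]$, and $\Omega_0=\{\zeta>s\}$. For $y\le0$ and a stopping time $\tau$, set
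\[
\Phi_\beta(y,\tau)=I_{\Omega_0}\left(e^{-\rho\tau}g_\beta(y+X_\tau)I_{\{\tau\le s\}}+e^{-\rho s}u_\beta(y+X_s)I_{\{\tau>s\}}\right).
\]
Let $Z$ be the value of $e^{-\rho t}v_\beta(y+X_t,\al_t)$ at $t=\tau\wedge s\wedge\zeta$. Since $v_\beta\ge\max\{g_\beta,0\}$,
\[
Z\ge\Phi_\beta(y,\tau)-\beta e^{y+L}d(\al_s).
\]
If $\tau$ is the contact time, then by (\ref{w}) we also have
\[
Z\le\Phi_\beta(y,\tau)+\beta e^{y+L}\left(d(\al_s)+w(\al_\zeta)I_{\{\zeta\le1\}}\right).
\]
Put $\Theta=\beta E[d(\al_0)+d(\al_s)+w(\al_\zeta)I_{\{\zeta\le1\}}\mid\al_0]$. Stationarity and (\ref{zeta}) give $E\Theta\lesssim\Lambda\delta$. By dynamic programming,
\begin{equation}\label{dp}
\begin{array}{ll}
E[\Phi_\beta(y,\tau)\mid\al_0]\le e^{\beta y}+e^{y+L}\Theta&\mbox{for every }\tau,\\[3pt]
E[\Phi_\beta(y,\tau)\mid\al_0]\ge e^{\beta y}-e^{y+L}\Theta&\mbox{for the contact time.}
\end{array}
\end{equation}

\medskip\noindent{\it Step 2: Conditional moments.}
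Take $y=-L-1$. Since $g_\beta(-1)<0$, the contact time exceeds $s$ on $\Omega_0$. Multiply (\ref{dp}) by $e^{\rho s-\beta y}\lesssim\Lambda$ to obtain
\begin{equation}\label{mgf}
E\left|E[I_{\Omega_0}e^{\beta X_s}\mid\al_0]-e^{\rho s}\right|\lesssim\eta .
\end{equation}
Here $e^{\rho s}=Ee^{\beta X^0_s}$. Since also $P(\Omega_0^c)\lesssim\delta$, every fixed polynomial $\Pi$ of degree at most four satisfies
\[
E\left|E[I_{\Omega_0}\Pi(e^{bX_s})\mid\al_0]-E\Pi(e^{bX^0_s})\right|\lesssim\eta .
\]
In particular, $E[I_{\Omega_0}(e^{bX_s}-1)^4]\lesssim s^2+\eta\lesssim\eta$.

Write $\langle x\rangle=\max\{-1,\min\{x,1\}\}$ and $Y_s=\langle X_s\rangle$. For $1\le j\le4$, let $\Pi_j$ be the cubic Taylor polynomial of $(b^{-1}\log z)^j$ at $z=1$. Then
\[
|\Pi_j(e^{bx})-\langle x\rangle^j|\lesssim(e^{bx}-1)^4\quad\mbox{on }\mathbb R .
\]
The first four moments of $\langle X_s^0\rangle$ are $(m_1,m_2,m_3,m_4)=(\mu s,\sigma^2s,0,0)$, up to $O(s^2)$. Therefore
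\begin{equation}\label{mom}
E\left|E[Y_s^j\mid\al_0]-m_j\right|\lesssim\eta,\qquad1\le j\le4 .
\end{equation}
Consequently $|EY_s|\lesssim s$, $EY_s^2\lesssim s$, and $P(|X_s|>1/2)\lesssim\eta$.

\medskip\noindent{\it Step 3: Upward moves.}
We claim that, for all $B>0$,
\begin{equation}\label{up}
E\left[((Y_s-B)^+)^2\right]\lesssim\eta+\Lambda s^2/B^2 .
\end{equation}
The left side vanishes for $B>1$ and is always $\lesssim s$. So we may assume $C_0\Lambda s\le B^2\le1$, where $C_0$ is a large constant.

Take $y=-B$, and let $\tau$ be the contact time for $\beta=2b$. We use this same $\tau$ for both $\beta=b$ and $\beta=2b$. Put $\xi=y+X_s$ and
\[
J_\beta=\beta^{-1}\left(I_{\Omega_0}e^{\beta\xi}-e^{\rho s}\Phi_\beta(y,\tau)\right).
\]
By (\ref{dp}), (\ref{mgf}) and $e^L\le\Lambda$, we have $EJ_b\ge-C\eta$ and $EJ_{2b}\le C\eta$.

Let $A=\Omega_0\cap\{\tau\le s\}$ and $A'=\Omega_0\cap\{\tau>s,\ \xi>0\}$. Then
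\[
J_\beta=\left\{\begin{array}{ll}
(e^{\beta\xi}-1)/\beta-(e^{y+X_\tau}-1)+O(\Lambda s)&\mbox{on }A,\\[3pt]
(e^{\beta\xi}-1)/\beta-(e^{\xi}-1)&\mbox{on }A',\\[3pt]
0&\mbox{elsewhere.}
\end{array}\right.
\]
The second terms do not depend on $\beta$, and
\[
\frac{e^{2b\xi}-1}{2b}-\frac{e^{b\xi}-1}{b}=\frac{(e^{b\xi}-1)^2}{2b}.
\]
Subtracting $EJ_b$ from $EJ_{2b}$ therefore yields
\begin{equation}\label{two}
E\left[(e^{b\xi}-1)^2;\,A\cup A'\right]\lesssim\eta+\Lambda sP(A).
\end{equation}
On $\{X_s\le B/2\}$, we have $\xi\le-B/2$, so $(e^{b\xi}-1)^2\gtrsim B^2$. Also $B^2P(X_s>B/2)\lesssim s$. Hence
\[
B^2P(A)\lesssim s+\Lambda sP(A).
\]
For large $C_0$, this gives $P(A)\lesssim s/B^2$. Substitute this bound into (\ref{two}). Since $\Omega_0\cap\{\xi>0\}\subset A\cup A'$ and $P(\Omega_0^c)\lesssim\delta$, we obtain (\ref{up}).

\medskip\noindent{\it Step 4: A truncated third moment.}
For $R>0$, define the odd function
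\[
\psi_R(x)=\frac12\int_0^x(x-u)^2I_{\{|u|\le R\}}\,du .
\]
It equals $x^3/6$ on $[-R,R]$. Outside this interval, $Rx^2/6\le|\psi_R(x)|\le Rx^2/2$. Set
\[
R=R(s)=s/\sqrt\eta,\qquad\Psi(s)=E\psi_{R(s)}(Y_s).
\]
We show that
\begin{equation}\label{double}
\Psi(2s)\le2\Psi(s)+C\Lambda s\sqrt\eta,\qquad\eta\le s\le\sqrt\eta .
\end{equation}
In this range, $s^2\le s^2/R=R\eta=s\sqrt\eta$.

Write $Y=Y_s$ and $Y'=\langle X_{2s}-X_s\rangle$. They have the same law. By the Markov property and stationarity, (\ref{mom}) holds for $Y'$ conditioned on the history up to time $s$. Moreover, $Y_{2s}=Y+Y'$ outside an event of probability $O(\eta)$. Lemma~\ref{cubic} in the Appendix now gives
\[
\begin{array}{rl}
\Psi(2s)\le&2\Psi(s)+E[\psi_{2R}'(Y)Y']+\frac12E[\psi_{2R}''(Y)Y'^2]\\[3pt]
&+\,2R\,E[Y'^2;|Y|>R]+2R\,E[((Y-R)^+)^2]+CR\eta .
\end{array}
\]
For $|x|\le1$, we have
\[
|\psi_{2R}'(x)|\le\min\{x^2,2R\},\qquad|\psi_{2R}''(x)|\le2R,\qquad|\psi_{2R}''(x)-x|\le x^2/R .
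\]
Using these inequalities together with (\ref{mom}) and (\ref{up}), we find
\[
\begin{array}{rl}
|E[\psi_{2R}'(Y)Y']|&\lesssim sEY^2+R\eta,\\[3pt]
|E[\psi_{2R}''(Y)Y'^2]|&\lesssim s(|EY|+EY^2/R)+R\eta,\\[3pt]
R\,E[Y'^2;|Y|>R]&\lesssim RsP(|Y|>R)+R\eta,\\[3pt]
R\,E[((Y-R)^+)^2]&\lesssim R\eta+\Lambda s^2/R .
\end{array}
\]
Each right side is $\lesssim\Lambda s\sqrt\eta$. This proves (\ref{double}).

Now fix $s=\Lambda^4\eta=\delta^{1-6\e}$. Then $\eta=o(s)$ and $s=o(\sqrt\eta)$. After $O(\log(1/\eta))$ doublings, we reach some $s'\in(\sqrt\eta,2\sqrt\eta\,]$. There $R(s')>1$, so $\Psi(s')=EY_{s'}^3/6=O(\eta)$ by (\ref{mom}). Divide each instance of (\ref{double}) by the doubled time and sum. This gives
\begin{equation}\label{skew}
\Psi(s)\ge-C\Lambda s\sqrt\eta\,\log(1/\eta).
\end{equation}

\medskip\noindent{\it Step 5: Counting jumps.}
Use $EY_s^2\lesssim s$ for $u\le\sqrt s$, and use (\ref{up}) for $u>\sqrt s$. We obtain
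\[
E\psi_R(Y_s^+)=\frac12\int_0^RE[((Y_s-u)^+)^2]\,du\lesssim\Lambda s^{3/2}.
\]
By (\ref{skew}), it follows that
\[
E|\psi_R(Y_s)|=2E\psi_R(Y_s^+)-\Psi(s)\lesssim\Lambda s^{3/2}\log(1/\eta).
\]
Since $R=\Lambda^2\sqrt s$, we get
\[
E[Y_s^2;|Y_s|>R]\lesssim s\Lambda^{-1}\log(1/\eta)=o(s).
\]
On the other hand, $EY_s^2=(\sigma^2+o(1))s$ by (\ref{mom}). Hence
\[
E|Y_s|\ge E[Y_s^2;|Y_s|\le R]/R\gtrsim s/R=\sqrt\eta .
\]
As $|EY_s|\lesssim s=o(\sqrt\eta)$, we conclude that $EX_s^+\gtrsim\sqrt\eta$.

Finally, take $\beta=b$ and consider the martingale
\[
N_t=H(\al_t)-H(\al_0)-\int_0^t(QH)(\al_u)\,du .
\]
Inequality (\ref{exc}) implies $f\le\rho-QH$, so $X_s\le\rho s+H(\al_0)+N_s$. The first two terms have mean $o(\sqrt\eta)$. Thus $E|N_s|\gtrsim\sqrt\eta\ge\sqrt\delta$. The Burkholder--Davis--Gundy inequality, the condition $p\le2$, and (\ref{budget}) give
\[
\delta^{p/2}\lesssim E|N_s|^p\lesssim s\sum_{i\ne j}\nu_iq_{ij}|\Delta_{ij}|^p\lesssim s\la\delta^p .
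\]
Therefore $\la\delta^{1+p/2-6\e}\gtrsim1$, which means $\theta(1+p/2-6\e)\le1$. Let $\e\to0$. \qed

\section{Sharpness and Examples}

\begin{thm}\label{sharp}
Let $\la\to\infty$ be given. In each of the following cases, there is a sequence of assets with distinct return rates that satisfies {\rm(A1)}, {\rm(A2)}, and the stated estimate.

{\rm(a)} There is a two-state sequence with $\la^{1/2}\Er_p(\rho)\to2^{-1/p}\sigma$ for all admissible $\rho$ and all $1\le p\le\infty$.

{\rm(b)} Given $1\le p<2$, there is a three-state sequence with $\Er_p(\rho)=O(\la^{-2/(p+2)})$ for each admissible $\rho$.

{\rm(c)} Given $1\le p<2$, an admissible $\rho$, and a sequence $\delta>0$ with $\la\delta^p\to\infty$, there is a sequence with $O(\sqrt\la)$ states and $\Er_p(\rho)=o(\delta)$.
\end{thm}

The three parts are proved in Examples 1--3. Part (a) matches Theorem~\ref{one}(a), part (b) matches Theorem~\ref{all}, and part (c) matches Theorem~\ref{one}(b). We first deduce from Theorem~\ref{one} that the third state in (b) is necessary.

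\begin{cor}
No two-state sequence satisfying {\rm(A1)} and {\rm(A2)} has $\Er_1(\rho)=o(\la^{-1/2})$ at four distinct admissible discount rates.
\end{cor}

\pf Suppose otherwise. By (A2), we may assume $f_1>0>f_2$. Put
\[
\ell=q_1+q_2,\quad\bar\mu=\nu_1f_1+\nu_2f_2,\quad\bar\sigma^2=-2f_1f_2/\ell,\quad\kappa=(f_1+f_2)/\ell .
\]
No sale occurs below $K$. As in \cite[\S3]{Z}, $V(\cdot,i)$ is therefore a multiple of $x^{\beta_2}$ on $(0,K]$. Here $\beta_2$ is the positive root of the characteristic equation, which can be written as
\[
\rho=\bar\mu\beta_2+\bar\sigma^2\beta_2^2/2+\kappa\rho\beta_2-\rho^2/\ell .
\]
Comparing values at $K/2$ and $K$ in a state with $\nu_i\ge1/2$ gives $\beta_2=\beta+o(\la^{-1/2})$.

The four discount rates give four linear equations for $(\bar\mu,\bar\sigma^2,\kappa,1/\ell)$. Their limiting matrix is invertible, because $\beta,\beta^2,\rho\beta,\rho^2$ are polynomials in $\beta$ of degrees $1,2,3,4$ without constant term. Hence
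\[
(\bar\mu,\bar\sigma^2,\kappa,1/\ell)=(\mu,\sigma^2,0,0)+o(\la^{-1/2}).
\]
Since $\ell\le2\la$, we get $f_1+f_2=o(\sqrt\ell)$, while $-f_1f_2\sim\sigma^2\ell/2\to\infty$. Thus $f_1\sim-f_2\to\infty$. As $\bar\mu$ is bounded, $\nu_1\to1/2$. Then $\Er_\infty\lesssim\Er_1=o(\la^{-1/2})$, which contradicts Theorem~\ref{one}(a). \qed

\subsubsection*{Example 1 (The symmetric two-state chain).}

Take $q_1=q_2=\la$, $f_1=\mu+\sigma\sqrt\la$ and $f_2=\mu-\sigma\sqrt\la$. This is \cite[Example 1]{Z}, and it satisfies (A2). Put
\[
\vartheta=\frac\la{\la+\rho},\qquad A_0=\frac\la{\la+\rho-f_1},\qquad x^*=\frac\vartheta{A_0}\,\frac{K\beta_2}{\beta_2-1},
\]
where $\beta_2$ is the positive root of $(\rho-\mu\beta_2)^2+2\la(\rho-\mu\beta_2)=\la\sigma^2\beta_2^2$. For large $\la$, \cite[Theorems 1 and 3]{Z} give
\[
V(x,1)=A_0x-\vartheta K,\qquad V(x,2)=x-K\qquad\mbox{for }x\ge x^* .
\]
Both functions are continuous, and both are multiples of $x^{\beta_2}$ on $(0,x^*]$.

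These formulas say that $V(x,1)=\vartheta U_{\beta_2}(A_0x/\vartheta)$. We have $\beta_2=\beta+O(1/\la)$ and $A_0=1+\sigma/\sqrt\la+O(1/\la)$. Hence $d_1=\sigma/\sqrt\la+O(1/\la)$.

The level $x^*$ lies within $O(\la^{-1/2})$ of the maximum point of $(z-K)z^{-\beta_2}$, where the derivative vanishes. Hence $d_2=O(1/\la)$. Since $\nu=(1/2,1/2)$, part (a) follows. This example also attains the bound in Remark~\ref{speed}.

\subsubsection*{Example 2 (A three-state cycle).}

Let $a=\la^{-1/(p+2)}$. The chain moves through the cycle $0\to1\to2\to0$, with
\[
f_0=\mu,\quad f_1=\mu-a\la,\quad f_2=\mu+a\la,\qquad q_1=q_2=\la,\quad\frac1{q_0}=\frac{2a^2}{\sigma^2}-\frac2\la .
\]
Thus a quiet period is followed by a quick fall and a quick rise, each of size about $a$. Since $a^2\la\to\infty$, (A1) holds eventually. Also $\nu_1=\nu_2=\sigma^2a^p/2$.

A cycle has mean length $2a^2/\sigma^2$. Over a cycle, $X_t-\mu t$ changes by $a$ times the difference of two independent standard exponential variables. Lemma~\ref{clt} in the Appendix therefore gives (A2).

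For $u>0$ with $ua<1$, let $z=z(u)$ be the unique positive root of
\[
(1+z/q_0)\left((1+z/\la)^2-u^2a^2\right)=1 .
\]
It is continuous in $u$, and $z(u)=\sigma^2u^2/2+O(a^2)$ locally uniformly. Set
\[
\phi^u_0=1,\qquad\phi_1^u=1+z/q_0,\qquad\phi_2^u=(1+ua+z/\la)\phi_1^u .
\]
Substitution shows that $(Q\phi^u)_i+uf_i\phi_i^u=(\mu u+z)\phi_i^u$. So $e^{uX_t-(\mu u+z)t}\phi^u_{\al_t}$ is a martingale. Moreover,
\[
\phi_i^u\ge1,\qquad\phi_1^u=1+O(a^2),\qquad\phi_2^u=1+ua+O(a^2).
\]

Fix an admissible $\rho$. Eventually $\mu+z(1)<\rho$, and there is $\beta'=\beta+O(a^2)$ with $\mu\beta'+z(\beta')=\rho$. Put $x'=K\beta'/(\beta'-1)$.

We have $x-K\le(x'-K)(x/x')^{\beta'}$ for all $x$. Optional stopping thus gives $V(x,i)\le\phi_i^{\beta'}U_{\beta'}(x)$ for $x\le x'$. In the same way, $w_i\le\phi_i^1$. Since $V(\cdot,i)$ is $w_i$-Lipschitz,
\[
V(x,i)\le\max\{\phi_i^{\beta'},\phi_i^1\}\,U_{\beta'}(x)\quad\mbox{for all }x .
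\]

For a bound in the other direction, start from $(x',2)$ and sell at the next jump. This earns
\[
\frac{\la x'}{\la+\rho-f_2}-\frac{\la K}{\la+\rho}=(x'-K)(1+\beta'a)+O(a^2).
\]
In the other two states, sell at once. We obtain $V(x',j)\ge(1-Ca^2)(x'-K)\phi_j^{\beta'}$ for all $j$.

From $x<x'$, wait until the price reaches $x'$. Until then, the martingale with $u=\beta'$ is bounded, and it tends to zero if $x'$ is never reached. Hence $V(x,i)\ge(1-Ca^2)U_{\beta'}(x)$. For $x\ge x'$, the same inequality follows by selling at once.

Consequently $d_0=O(a^2)$ and $d_1,d_2=O(a)$. Thus
\[
\Er_p^p\lesssim a^{2p}+(\nu_1+\nu_2)a^p\lesssim a^{2p},
\]
which proves part (b).

\subsubsection*{Example 3 (A chain tuned to one discount rate).}

In Example 2, the error bound $a^2$ in the quiet state keeps us from taking larger and rarer moves. We now remove that error for one given $\rho$. Take $K=1-1/\beta$ and write $g(x)=x-K$ and $U=U_\beta$. Thus $U(x)=x^\beta/\beta$ for $x\le1$. Let $a\to0$ so slowly that $a^2\la\min\{1,\delta^p\}\to\infty$.

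We first ignore the time taken by a move. Let $\ex$ be a standard exponential variable. For $z<1$, define
\[
\begin{array}{l}
{\cal I}_zh(x)=Eh(xe^{z\ex}),\\[4pt]
\displaystyle{\cal T}_zh(x)=\sup_{0\le t\le\infty}E\left[h(xe^{z\ex})I_{\{\ex\le t\}}+g(xe^{zt})I_{\{\ex>t\}}\right].
\end{array}
\]
So ${\cal T}_zh$ is the value of a move during which one may sell and after which one receives $h$. By lack of memory,
\[
{\cal T}_zh(x)={\cal I}_zh(x)+\sup_{t\ge0}e^{-t}(g-{\cal I}_zh)^+(xe^{zt}).
\]
It follows that
\begin{equation}\label{T}
{\cal T}_zh=\max\{g,{\cal I}_zh\}
\end{equation}
in two situations: when ${\cal I}_zh\ge g$, and when $z\le0$ and ${\cal I}_zh$ is $1$-Lipschitz.

Define $c$ by
\[
1+\beta c=\frac{(1-a)^\beta}{1-a\beta},\qquad\mbox{so that}\qquad c=\frac{\beta-1}2a^2+O(a^3).
\]
Let $h_3={\cal T}_{-c}U$ and $h_2={\cal T}_ah_3$. On $(0,1]$, we have ${\cal I}_{-c}U=U/(1+\beta c)$, and this function meets $g$ at $1-a$. By (\ref{T}),
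\[
h_3(x)=(1-a\beta)\,U\Big(\frac x{1-a}\Big)\ \mbox{ for }x\le1-a,\qquad h_3(x)=g(x)\ \mbox{ for }x\ge1-a .
\]
The function $k={\cal I}_ah_3$ equals $x/(1-a)-K$ for $x\ge1-a$, and it solves $k-axk'=h_3$. These facts identify it as $U(x/(1-a))$, which is at least $g$. Therefore
\begin{equation}\label{h2}
h_2(x)=U\Big(\frac x{1-a}\Big).
\end{equation}
In other words, a random rise followed by this small fall has the same value as a deterministic rise.

Next, put a fall in front of these two moves. Let them follow it with a probability $s$ that is revealed when the fall starts. The resulting value is
\[
h_{1,s}={\cal T}_{-a}\left(sh_2+(1-s)U\right).
\]
Lemma~\ref{mix} in the Appendix constructs an atomless law $\pi$ on $[0,1]$ such that
\begin{equation}\label{exact}
\int h_{1,s}\,\pi(ds)=U,\qquad\bar s:=\int s\,\pi(ds)=\frac{a\beta}{(1-a)^{-\beta}-1}=1-\frac{\beta+1}2a+O(a^2).
\end{equation}
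Thus the whole cycle preserves $U$ exactly.

On the support of $\pi$, the same lemma gives $h_{1,s}(x)=g(x)+G(x)(s-t(x))^+$ for certain functions $t$ and $G$ with $0<G(x)\le2x$. Let $m=\lceil\sqrt\la\,\rceil$. Cut the support into at most $2m$ intervals, each of length and mass at most $1/m$. Let $\pi_k$ be their masses and $s_k$ their barycenters. For a given $x$, the map $s\mapsto h_{1,s}(x)$ is affine on all but at most one of these intervals. Hence
\begin{equation}\label{disc}
\Big\|\sum_k\pi_kh_{1,s_k}-U\Big\|\le2/\la .
\end{equation}

Choose distinct numbers $a_k\in[a,a+1/\la]$, so that the return rate reveals $k$. The chain is defined in Table 1.

\begin{center}
{\small
\begin{tabular}{|c|c|c|l|c|}\hline
State&$f_i$&$q_i$&Next state&Candidate $h_i$\\ \hline
$0$&$\rho/\beta$&$\sigma^2/(2a^2)$&$(1,k)$ with probability $\pi_k$&$U$\\ \hline
$(1,k)$&$-(\la+\rho)a_k$&$\la$&$2$ with probability $s_k$, else $0$&$h_{1,s_k}$\\ \hline
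$2$&$(\la+\rho)a$&$\la$&$3$&$h_2$\\ \hline
$3$&$-(\la+\rho)c$&$\la$&$0$&$h_3$\\ \hline
\end{tabular}

\smallskip
Table 1. The Tuned Chain}
\end{center}

Condition (A1) holds eventually, and $1-\nu_0\lesssim1/(a^2\la)\to0$. A cycle from $0$ to $0$ has mean length $(2/\sigma^2+o(1))a^2$. Its displacement has second moment $(2+o(1))a^2$ and mean
\[
\frac{2a^2\rho}{\beta\sigma^2}-a+\bar s(a-c)+o(a^2)=\frac{2a^2}{\sigma^2}\Big(\frac\rho\beta-\frac{\beta\sigma^2}2+o(1)\Big).
\]
Since $\rho/\beta-\beta\sigma^2/2=\mu$, Lemma~\ref{clt} gives (A2).

It remains to compare $V(\cdot,i)$ with $h_i$. Let $p_{ij}$ be the jump probabilities and $T$ the first jump time. Dynamic programming at $T$, as in Gugerli \cite{G}, gives $V(\cdot,i)={\cal J}_i(\sum_jp_{ij}V(\cdot,j))$, where
\[
{\cal J}_ih(x)=\sup_{0\le t\le\infty}E_i\left[e^{-\rho T}h(xe^{f_iT})I_{\{T\le t\}}+e^{-\rho t}g(xe^{f_it})I_{\{T>t\}}\right].
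\]
In the norm $\|\cdot\|$, this operator has Lipschitz constant at most $\kappa_i=q_i/(q_i+\rho-f_i)$.

If $q_i=\la$ and $f_i=(\la+\rho)z$, a change of variable gives ${\cal J}_ih={\cal T}_z(\la h/(\la+\rho))$. Also ${\cal J}_0U=U$. Indeed, $e^{-\rho t}U(xe^{\rho t/\beta})$ is nonincreasing in $t$, and it is constant until the price enters $[1,\infty)$, where $U=g$.

All the $h_i$ have norm and Lipschitz constant at most $2$. So the factor $\la/(\la+\rho)$ and the change from $a$ to $a_k$ each cost $O(1/\la)$. Together with (\ref{disc}), this gives
\[
\Big\|{\cal J}_i\Big(\sum_jp_{ij}h_j\Big)-h_i\Big\|\le C/\la\quad\mbox{for all }i .
\]
The numbers $e_i=\|V(\cdot,i)-h_i\|$ therefore satisfy
\begin{equation}\label{rec}
e_i\le C/\la+\kappa_i\sum_jp_{ij}e_j .
\end{equation}

The mean product of the $\kappa_i$ along one cycle is at most
\[
\frac1{1+a}\left(1-\bar s+\frac{\bar s}{(1-a)(1+c)}\right)=1-(\beta-1)a^2+O(a^3)<1 .
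\]
Now $V(x,i)/x\le\sum_nE_ie^{X_{T_n}-\rho T_n}$, where $0=T_0<T_1<\cdots$ are the jump times. This series converges geometrically, so all $e_i$ are finite.

A cycle has at most four steps. Iterating (\ref{rec}) around it gives $e_0\lesssim1/(a^2\la)$, and the same bound follows for every $e_i$. Thus $d_0\lesssim1/(a^2\la)$, and the other $d_i$ are uniformly bounded. Finally,
\[
\Er_p^p\lesssim(a^2\la)^{-p}+(1-\nu_0)\lesssim\frac1{a^2\la}=o(\delta^p).
\]
This proves part (c) and completes the proof of Theorem~\ref{sharp}. \qed

\section{Conclusion}

Under (A1) and (A2), the symmetric two-state model has the asymptotically smallest mean square and worst-state errors among all finite Markov chain assets. For the mean error, one extra state raises the exponent from $1/2$ to $2/3$. No larger exponent is possible at all discount rates together. At a single discount rate, the order $1/\la$ can be approached within any diverging factor, but it cannot be reached.

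Theorem~\ref{all} determines only the exponent, and it leaves room for an improvement by a factor $\la^{-o(1)}$. We also do not know how few discount rates force this exponent, or how few states suffice in Theorem~\ref{sharp}(c).

\section{Appendix}

\begin{lem}\label{var}
If {\rm(A2)} holds and $\Er_1(\rho)\to0$, then {\rm(\ref{small})} holds.
\end{lem}

\pf Let $Z_t=X_t-\rho t+H(\al_t)-H(\al_0)$. Since $EH(\al_t)\to0$, $Z_t$ converges in law to $Z_t^0=X_t^0-\rho t$ for each $t$. Let $c_i\ge0$ be the difference between the two sides of (\ref{exc}). In analogy with the Hellinger process \cite{JS}, put
\[
k_i=\frac12\Big(c_i+\sum_jq_{ij}(e^{\Delta_{ij}/2}-1)^2\Big)\ge0,\qquad D_t=\int_0^tk_{\al_u}\,du .
\]
Expanding the square gives $k_i=(\rho-f_i)/2-\sum_jq_{ij}(e^{\Delta_{ij}/2}-1)$. So $\exp(Z_t/2+D_t)$ is a martingale, and hence
\[
E[e^{Z_t/2}D_t]\le1-Ee^{Z_t/2}.
\]
By Fatou's lemma, the right side has upper limit at most $Ct$. Therefore
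\begin{equation}\label{D}
\limsup P(D_t>t^{3/4})\le eCt^{1/4}+P(Z_t^0\le-2),
\end{equation}
and this bound tends to $0$ as $t\to0$.

Call a jump small if $|\Delta_{ij}|\le\gamma$, and large otherwise. Let $N_t$ be the compensated sum of the small jumps of $H(\al_t)$. Before the first large jump, $Z_t=N_t-\int_0^tb_{\al_u}du$, where
\[
b_i=c_i+\sum_jq_{ij}\left(e^{\Delta_{ij}}-1-\Delta_{ij}I_{\{|\Delta_{ij}|\le\gamma\}}\right).
\]
Both $|b_i|$ and the rate of large jumps from $i$ are at most $C_\gamma k_i$. In particular, the expected number of large jumps before $D$ exceeds $t^{3/4}$ is at most $C_\gamma t^{3/4}$. Combining these facts with (\ref{D}) gives
\[
\lim_{t\to0}\,\limsup P\left(|Z_t-N_t|>C_\gamma t^{3/4}\right)=0 .
\]

For every $t>0$, the sum in (\ref{small}) equals $EN_t^2/t$. It is therefore at least $E\min\{N_t^2/t,M\}$ for any constant $M$. Take the lower limit along the sequence and then let $t\to0$. We obtain the lower bound $E\min\{\sigma^2W_1^2,M\}$. Now let $M\to\infty$. \qed

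\begin{lem}\label{cubic}
For all $x,y\in\mathbb R$ and $R>0$,
\[
\begin{array}{rl}
\psi_{2R}(x+y)\le&\psi_R(x)+\psi_R(y)+\psi_{2R}'(x)y+\frac12\psi_{2R}''(x)y^2\\[3pt]
&+\,R((x-R)^+)^2+R((y-R)^+)^2+2Ry^2I_{\{|x|>R\}} .
\end{array}
\]
\end{lem}

\pf The definition gives $\psi_{2R}(x)\le\psi_R(x)+R((x-R)^+)^2$. The remainder in the second-order Taylor expansion of $\psi_{2R}$ at $x$ is
\[
r=\frac12\int_0^y(y-u)^2I_{\{|x+u|\le2R\}}\,du .
\]

Suppose $|x|\le R$. Then the indicator lies between $I_{\{|u|\le R\}}$ and $I_{\{|u|\le3R\}}$. So $r\le\psi_R(y)$ for $y\le0$, and $r\le\psi_{3R}(y)\le\psi_R(y)+R((y-R)^+)^2$ for $y>0$.

Suppose $|x|>R$. Then $r\le0\le\psi_R(y)+Ry^2/2$ for $y\le0$, and $r\le2Ry^2\le\psi_R(y)+2Ry^2$ for $y>0$. \qed

\begin{lem}\label{mix}
Use the notation of Example 3, with $a$ so small that $0<c\le a<\min\{1/2,1/\beta\}$. Put
\[
R={\cal I}_{-a}U,\qquad G={\cal I}_{-a}(h_2-U),\qquad t=(g-R)/G .
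\]
Then $0<G(x)\le2x$. There is an atomless probability measure $\pi$, whose support is the interval $[t(1-a),t(1)]\subset[0,1]$, such that {\rm(\ref{exact})} holds. For $s$ in this interval, $h_{1,s}=g+G\,(s-t)^+$.
\end{lem}

\pf The bounds on $G$ follow from (\ref{h2}). On $(0,1]$, we have $R=\kappa x^\beta$ with $\kappa=1/(\beta(1+a\beta))$. As in the method of Dayanik and Karatzas \cite{DK}, we divide by the harmonic function $x^\beta$. On $(0,1]$, put $\xi=g/x^\beta$, $A=G/x^\beta$ and $\chi=(U-g)/G$. Then
\[
t=\frac{\xi-\kappa}A,\qquad t+\chi=\frac{1/\beta-\kappa}A,\qquad\xi'=\frac{(\beta-1)(1-x)}{x^{\beta+1}} .
\]
Since $xU'-\beta U=-(\beta-1)(x-1)^+$, formula (\ref{h2}) gives
\[
\omega(x):=-\frac{A'(x)}{\xi'(x)}=\frac1{1-x}\,E\Big(\frac{xe^{-a\ex}}{1-a}-1\Big)^+ .
\]
This function vanishes on $(0,1-a]$ and increases smoothly from $0$ to $\infty$ on $(1-a,1)$.

We have $\xi(1-a)=1/(\beta(1+\beta c))\ge\kappa$, so $t(1-a)\ge0$. Also $(R+G)(1)\ge1/(1-a^2)-K\ge g(1)$, so $t(1)\le1$. On $(1-a,1)$,
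\[
t'=\frac{\xi'\,(A+(\xi-\kappa)\omega)}{A^2}>0,\qquad
F:=\frac{(t+\chi)'}{t'}=\frac{1/\beta-\kappa}{A/\omega+\xi-\kappa}.
\]
The last denominator has derivative $-A\omega'/\omega^2<0$, and it decreases from $\infty$ to $1/\beta-\kappa$. So $F$ increases continuously from $0$ to $1$. Define $\pi$ by
\[
\pi([0,t(x)])=F(x),\qquad1-a\le x\le1 .
\]

Since $\chi'=-(1-F)t'$ and $\chi(1)=0$, we obtain
\begin{equation}\label{call}
\int(s-t(x))^+\,\pi(ds)=\int_x^1(1-F(u))\,t'(u)\,du=\chi(x)
\end{equation}
for $1-a\le x\le1$. At $x=1-a$, this shows that the mean of $\pi$ is
\[
(t+\chi)(1-a)=\frac{a\beta}{(1-a)^{-\beta}-1}.
\]
On $(0,1-a]$, the function $t$ is increasing and $t+\chi$ is constant. So the two ends of (\ref{call}) agree there as well.

Now let $s$ lie in the support of $\pi$. The function
\[
R+sG={\cal I}_{-a}(sh_2+(1-s)U)
\]
is convex and nondecreasing. Its slope at infinity is $m_s=(1-s+s/(1-a))/(1+a)$, and it is at least $m_sx-K$. At $x=1$ it is at most $g(1)$, because $s\le t(1)$. Hence $m_s\le1$.

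Thus $R+sG$ is $1$-Lipschitz, and it is at most $g$ on $[1,\infty)$. By (\ref{T}), $h_{1,s}=g+G\,(s-t)^+$. On $[1,\infty)$, this equals $g=U$. On $(0,1]$, its $\pi$-average is $g+G\chi=U$ by (\ref{call}). \qed

\begin{lem}\label{clt}
Suppose each chain has a state $0$ with $\nu_0\to1$. Let $T$ be the time of the first return to $0$, and let $m=E_0T$. Assume that $m\to0$ and
\[
\frac{E_0X_T}m\to\mu,\qquad\frac{E_0X_T^2}m\to\sigma^2,\qquad E_0T^2\lesssim m^2,\qquad E_0\Big(\int_0^T|f(\al_u)|\,du\Big)^3\lesssim m^{3/2}.
\]
Then {\rm(A2)} holds.
\end{lem}

\pf Since $\nu_0\to1$, we may start at $0$. The cycles are then independent and identically distributed. The third moment bound gives Lyapunov's condition. By Donsker's theorem for triangular arrays, the displacement over the first $\lfloor t/m\rfloor$ cycles converges as a process to $X^0$.

By Kolmogorov's inequality, the duration of these cycles converges to $t$, locally uniformly in probability. By the third moment bound, the largest oscillation of $X$ within any of the first $O(1/m)$ cycles tends to zero in probability. A random time change now gives (A2). \qed

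In Examples 2 and 3, the last two hypotheses of Lemma~\ref{clt} hold because a cycle has at most four stages. In each stage, the duration is exponential with mean $O(a^2)$, and the displacement is $O(a)$ times a standard exponential variable.

\end{document}
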